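# A Short Proof That Lifted Cover Inequalities Define Facets of the Binary Bilinear Knapsack Set

Claude

*Autonomous unpublished manuscript*

We study the binary bilinear knapsack set that describes one bin and one scenario of the chance-constrained bin packing problem with nonnegative item sizes. Wang, Li, and Mehrotra (2021) showed that the general lifted cover inequality of a minimal cover defines a facet of the convex hull of this set. Their proof rests on the sequential lifting theorem for the linear knapsack polytope. We give a short proof that uses no lifting theorem and no induction. We partition the feasible points according to the last coordinate in which they differ from the cover, and show that each part has minimum slack zero. This gives validity and a triangular system of tight points. The proof applies to exact sequential lifting in any order for which the coefficients are defined, that is, for which every lifting problem is feasible.

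*Key words:* chance-constrained programming, bilinear knapsack, cover inequalities, sequential lifting, facets

## 1. Introduction

The chance-constrained bin packing problem assigns items of random size to bins so that each bin respects its capacity with a prescribed probability. When there are finitely many scenarios, a binary variable can switch the capacity constraint of a bin on or off in each scenario. Wang et al. (2021) wrote this switch as a bilinear constraint and used its polyhedral structure to derive cuts for operating room planning. Their main polyhedral result, Theorem 3, states that the general lifted cover inequality is facet-defining for the convex hull of one such constraint. In this article we prove that theorem directly from the definition of the coefficients.

### 1.1. Literature Review on Lifted Cover Inequalities

Cover inequalities were studied by Balas (1975), Hammer et al. (1975), and Wolsey (1975). Sequential lifting was developed by Padberg (1973, 1975) and extended by Wolsey (1976). Gu et al. (1998) studied the general form, in which some cover variables are first fixed at one and later down-lifted. Song et al. (2014) lifted probabilistic covers in chance-constrained packing. See Conforti et al. (2014, Chapter 7) and Hojny et al. (2020) for accounts of this theory.

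The existing route to the theorem has four steps:

1. The cover inequality is shown to define a facet of a restricted polytope.
2. Each up-lifting step is shown to preserve validity and the facet property.
3. The same is shown for each down-lifting step.
4. The switching variable is lifted.

Wang et al. (2021) cite the outcome of the first three steps as their Lemma 2 and prove the fourth.

### 1.2. Literature Review on Related Proof Techniques

The ingredients of our argument have earlier sources. Optimal solutions of the lifting problems are the tight points of the classical induction, and the extra tight point with the switch turned off is the one used by Wang et al. (2021). It is standard that complementing a variable exchanges up-lifting and down-lifting (see Balas and Zemel 1984). Castro et al. (2022) handle both directions by one rule, with a dimension argument at each step. The partition we use goes back to the ranking algorithms of Murty (1968) and Lawler (1972), and Angulo et al. (2015) used it to remove vertices from 0-1 polytopes.

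### 1.3. Contributions of this Paper

Our contribution is a simpler proof of a known theorem. We measure both the inequality and the tight points from the *infeasible* point that represents the cover. Specifically,

- We replace the four steps above by one identity, equation (6), and one triangular matrix. The argument needs no facet result for the starting inequality, no intermediate polytopes, and no induction.
- We prove Theorem 3 of Wang et al. (2021) for every minimal cover, every set of down-lifted variables, and every lifting order in which the coefficients are defined.
- We recover as consequences their other two facet results (Theorems 1 and 5) and the two knapsack lemmas that they cite.

### 1.4. Organization

Section 2 defines the set and the inequality. Section 3.1 contains the whole proof, and Section 3.2 gives its consequences. Section 4 concludes. Appendix A checks a second reading of the definition of the coefficients.

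## 2. Model Formulation

### 2.1. The Binary Bilinear Knapsack Set

Let $\mathcal I=\{1,\dots,n\}$ be the set of items. We fix a bin $j$ and a scenario $\omega$, and drop both indices. Item $i$ has size $a_i\ge 0$, and the capacity is $b\ge 0$. Let

$$
\mathcal Q=\Big\{y\in\{0,1\}^n \;\Big|\; \sum_{i\in\mathcal I}a_iy_i\le b\Big\},\qquad
\mathcal F=\Big\{(y,z)\in\{0,1\}^{n+1}\;\Big|\;\sum_{i\in\mathcal I}a_iy_iz\le bz\Big\}.
$$

Thus $\mathcal F$ consists of the points $(y,1)$ with $y\in\mathcal Q$ and the points $(y,0)$ with $y\in\{0,1\}^n$.

In the notation of Wang et al. (2021), $a_i=\xi_i^\omega$, and $b=m_j^\omega(\omega)$ is the largest load that fits in the bin. They assume that each item fits by itself, so $a_i\le b$ for all $i$. We keep this assumption.

We write $e_i$ for the $i$th unit vector and $\mathbf 1$ for the vector of ones. Since $\mathcal F$ contains the origin and all unit vectors, $conv(\mathcal F)$ has dimension $n+1$.

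### 2.2. The General Lifted Cover Inequality

Let $\mathcal C\subseteq\mathcal I$ be a minimal cover, and let $p$ be its incidence vector. This means that

$$
p\notin\mathcal Q,\qquad p-e_k\in\mathcal Q\quad\forall k\in\mathcal C. \tag{1}
$$

Let $\mathcal D\subseteq\mathcal C$ and $r=|\mathcal C\setminus\mathcal D|$. We allow $\mathcal D=\varnothing$ and $\mathcal D=\mathcal C$. Number the items so that $\mathcal C\setminus\mathcal D=\{1,\dots,r\}$ and the others are lifted in the order $r+1,\dots,n$. Let $c_i$ denote the coefficient of $y_i$. It equals $1$ for $i\le r$, and is called $\alpha_i$ for $i\notin\mathcal C$ and $\beta_i$ for $i\in\mathcal D$.

Until it is lifted, a variable $y_i$ with $i>r$ is fixed at $p_i$. For $k=1,\dots,n$, let

$$
\mathcal Q_k=\{y\in\mathcal Q \mid y_k=1-p_k,\ \ y_i=p_i\ \ \forall i>k\}. \tag{2}
$$

For $k>r$, this is the feasible region of the lifting problem of item $k$. The optimal value of that problem, and the right-hand side of the inequality just before the step, are

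$$
obj_k=\max_{y\in\mathcal Q_k}\sum_{i<k}c_iy_i,\qquad
\rho_k=r-1+\sum_{i\in\mathcal D,\ i<k}\beta_i. \tag{3}
$$

The up-lifting and down-lifting coefficients are

$$
\alpha_k=\rho_k-obj_k\quad(k\notin\mathcal C),\qquad
\beta_k=obj_k-\rho_k\quad(k\in\mathcal D). \tag{4}
$$

This includes both orders used by Wang et al. (2021). Their Section 3.1.2 lifts $\mathcal D$ last, and their Algorithm 1 lifts some items of $\mathcal I\setminus\mathcal C$ after $\mathcal D$.

The coefficients exist only if the lifting problems are feasible. Wang et al. (2021) leave this requirement implicit. For $k\in\mathcal C$, we always have $p-e_k\in\mathcal Q_k$. For $k\notin\mathcal C$, the set $\mathcal Q_k$ is nonempty exactly when $a_k+\sum_{i\in\mathcal D,\,i>k}a_i\le b$. This holds automatically if $\mathcal D=\varnothing$, and it can always be arranged by moving $k$ to the end of the order.

## 3. Facets of the Binary Bilinear Knapsack Set

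### 3.1. General Lifted Cover Inequalities

**THEOREM 1 (Wang et al. 2021, Theorem 3).** *Let $\mathcal C$ be a minimal cover and $\mathcal D\subseteq\mathcal C$. Let $\alpha$ and $\beta$ be given by (4), for any order in which the lifting problems are feasible. Then*

$$
\sum_{i\in\mathcal C\setminus\mathcal D}y_i+\sum_{i\in\mathcal I\setminus\mathcal C}\alpha_iy_i+\sum_{i\in\mathcal D}\beta_iy_i+\gamma(z-1)\le|\mathcal C\setminus\mathcal D|+\sum_{i\in\mathcal D}\beta_i-1, \tag{5}
$$

*with $\gamma=1+\sum_{i\in\mathcal I\setminus\mathcal C}\alpha_i$, is valid and facet-defining for $conv(\mathcal F)$.*

*Proof.* Let $g(y)=1+\sum_{i\in\mathcal I}c_i(y_i-p_i)$. Then (5) reads $g(y)\le\gamma(1-z)$, and $\gamma=g(\mathbf 1)$. We first show that

$$
\max_{y\in\mathcal Q_k}g(y)=0,\qquad k=1,\dots,n. \tag{6}
$$

On $\mathcal Q_k$, the terms of $g$ with $i>k$ vanish. If $k\le r$, then $g(y)=\sum_{i<k}(y_i-1)\le0$, with equality at $p-e_k$. If $k>r$, then $\sum_{i<k}c_ip_i=\rho_k+1$. Moreover, the term $c_k(y_k-p_k)$ is $\alpha_k$ or $-\beta_k$, and by (4) it equals $\rho_k-obj_k$ in either case. Hence $g(y)=\sum_{i<k}c_iy_i-obj_k$, whose maximum is zero by (3). This proves (6). Choose $y^k\in\mathcal Q_k$ with $g(y^k)=0$.

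*Validity.* Each $y\in\mathcal Q$ differs from $p$, and it belongs to $\mathcal Q_k$ for the last index $k$ at which they differ. Thus $g\le0$ on $\mathcal Q$, which is (5) for $z=1$. Since removing an item preserves feasibility, this and (1) give

$$
c_k=1-g(p-e_k)\ge1\quad(k\in\mathcal C),\qquad c_k=-g(y^k-e_k)\ge0\quad(k\notin\mathcal C).
$$

Therefore $g(y)\le g(\mathbf 1)=\gamma$ for all $y\in\{0,1\}^n$, which is (5) for $z=0$.

*Facet.* The $n+1$ points $(y^1,1),\dots,(y^n,1),(\mathbf 1,0)$ of $\mathcal F$ satisfy (5) at equality. Subtract $(p,1)$ from each of them. The $k$th difference has $\pm1$ in position $k$ and zeros in all later positions. The differences thus form a nonsingular triangular matrix, so the points are affinely independent. Since $conv(\mathcal F)$ has dimension $n+1$ and $\gamma\neq0$, inequality (5) defines a facet. □

**EXAMPLE 1.** Let $a=(2,2,3,4)$, $b=7$, $\mathcal C=\{1,2,4\}$, and $\mathcal D=\{4\}$. Then $obj_3=0$ and $obj_4=3$, so $\alpha_3=1$, $\beta_4=2$, and $\gamma=2$. Inequality (5) is

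$$
y_1+y_2+y_3+2y_4+2(z-1)\le3.
$$

The rows of the first matrix below are the tight points. Subtracting $(p,1)=(1,1,0,1,1)$ from each row gives the second matrix.

$$
\begin{pmatrix}0&1&0&1&1\\1&0&0&1&1\\0&0&1&1&1\\1&1&1&0&1\\1&1&1&1&0\end{pmatrix}
\qquad
\begin{pmatrix}-1&0&0&0&0\\0&-1&0&0&0\\-1&-1&1&0&0\\0&0&1&-1&0\\0&0&1&0&-1\end{pmatrix}
$$

The first two rows account for the starting inequality, the third for up-lifting, the fourth for down-lifting, and the fifth for $z$.

### 3.2. Lifted Cover and 2-Clique Inequalities

Taking $\mathcal D=\varnothing$ in Theorem 1 gives Theorem 1 of Wang et al. (2021), for every lifting order. The proof also shows that $g(y)\le0$ is valid for $\mathcal Q$ and tight at the affinely independent points $y^1,\dots,y^n$. Since $a_i\le b$ for all $i$, the polytope $conv(\mathcal Q)$ has dimension $n$, so this inequality defines a facet of it. These are their Lemmas 1 and 2, which our proof did not use.

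A nonempty set $\mathcal K\subseteq\mathcal I$ is a *2-clique* if $a_i+a_l>b$ for all distinct $i,l\in\mathcal K$. It is well known that maximal clique inequalities are lifted cover inequalities (see, e.g., Lv et al. 2024). This gives the remaining facet result.

**COROLLARY 1 (Wang et al. 2021, Theorem 5).** *If $\mathcal K$ is a maximal 2-clique, then*

$$
\sum_{i\in\mathcal K}y_i+(|\mathcal K|-1)(z-1)\le1 \tag{7}
$$

*is facet-defining for $conv(\mathcal F)$.*

*Proof.* Suppose $|\mathcal K|\ge2$. Any two items of $\mathcal K$ form a minimal cover $\mathcal C$. Take $\mathcal D=\varnothing$, so that $\rho_k=1$ for all $k>2$, and lift $\mathcal K\setminus\mathcal C$ first. For $k\in\mathcal K\setminus\mathcal C$, we have $\mathcal Q_k=\{e_k\}$, so $\alpha_k=1$.

Now take the items $k\notin\mathcal K$ in order, and suppose that the earlier ones have coefficient zero. The objective in (3) is then $\sum_{i\in\mathcal K}y_i$, which is at most one on $\mathcal Q$. By maximality, $e_k+e_l\in\mathcal Q_k$ for some $l\in\mathcal K$. Hence $obj_k=1$ and $\alpha_k=0$. It follows that $\gamma=|\mathcal K|-1$ and that (5) is (7).

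If $\mathcal K=\{l\}$, then (7) is $y_l\le1$. It is tight at the $n+1$ affinely independent points $(e_l,1)$, $(e_l,0)$, and $(e_l+e_i,0)$ for $i\ne l$. □

## 4. Concluding Remarks

This paper gave a direct proof that the general lifted cover inequality of a minimal cover, whenever its coefficients are defined, is facet-defining for the single binary bilinear knapsack set. Once the cover is taken as the origin, the starting inequality, the lifting steps, and the switching variable become rows of one triangular matrix. As in Wang et al. (2021), the facet statement concerns $conv(\mathcal F)$ with exact lifting coefficients. We make no facet claim for the full bin packing polytope, or for the inequalities in which $\gamma$ is reduced by using other scenarios.

## Appendix A: A Second Reading of the Up-Lifting Coefficients

Wang et al. (2021) display the up-lifting problem only for $\mathcal D=\varnothing$. In (3) we followed the standard convention, in which the variables of $\mathcal D$ stay at one until they are lifted. One could instead keep the coefficients $\alpha_i$ computed for $\mathcal D=\varnothing$, and then down-lift $\mathcal D$ last. Theorem 1 covers this reading too, because every $\beta_k$ then equals one.

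To see this, take $k\in\mathcal D$. Suppose that the earlier items of $\mathcal D$ have coefficient one, and let $s$ be the number of later items of $\mathcal D$. On $\mathcal Q_k$, the objective in (3) equals

$$
\sum_{i\in\mathcal C}y_i+\sum_{i\notin\mathcal C}\alpha_iy_i-s.
$$

By Theorem 1 with $\mathcal D=\varnothing$, this is at most $|\mathcal C|-1-s$, and equality holds at $p-e_k$. Since $\rho_k=|\mathcal C|-2-s$, we obtain $\beta_k=1$. Hence (5) coincides with the inequality for $\mathcal D=\varnothing$, which is facet-defining.
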